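\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\newcommand{\calL}{\mathcal L}
\newcommand{\calC}{\mathcal C}
\newcommand{\sA}{\mathscr A}
\newcommand{\sB}{\mathscr B}
\newcommand{\sC}{\mathscr C}
\newcommand{\sD}{\mathscr D}
\newcommand{\sF}{\mathscr F}
\newcommand{\sG}{\mathscr G}
\newcommand{\sH}{\mathscr H}
\newcommand{\sM}{\mathscr M}
\newcommand{\sN}{\mathscr N}
\newcommand{\sP}{\mathscr P}
\newcommand{\sT}{\mathscr T}
\newcommand{\sU}{\mathscr U}
\newcommand{\sY}{\mathscr Y}
\newcommand{\sZ}{\mathscr Z}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\Om}{\Omega}
\newcommand{\col}[2]{\left(\begin{smallmatrix}#1\\#2\end{smallmatrix}\right)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
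\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Stochastic systems with delayed boundary input]{A direct approach to stochastic systems with delayed boundary input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Hadd and Lahbiri on linear systems in Hilbert space with a bounded multiplicative noise coefficient and a boundary input delayed by a kernel of bounded variation. If the underlying deterministic system has an admissible control operator, the problem can be rewritten without delay and has a unique mild solution. If that system is regular, the state lies almost everywhere in the domain of the Yosida extension of the observation operator, and the output is bounded in terms of the initial state, the initial input history and the control. The proof rests on one Laplace transform and one conditional expectation, together with Weiss's representation theorem for the system without noise or delay. The kernel need not be continuous at zero.
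\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

Deterministic systems with unbounded control and observation operators are described by the theory of well-posed and regular linear systems, see \cite{Sal}, \cite{Staf}, \cite{TW}, \cite{W94}. A stochastic counterpart was introduced by L\"u \cite{Lu}, and port-Hamiltonian systems with noise were studied in \cite{LW}. Lahbiri and Hadd \cite{LH} proposed to represent the output of a stochastic system by the Yosida extension of its observation operator, see also \cite{FH}.

In \cite{HL}, Hadd and Lahbiri applied this point of view to the system
\begin{align}\label{sys}
\begin{cases}
dX(t)=A_mX(t)\,dt+MX(t)\,dW(t),\quad X(0)=\xi, & t>0,\\
GX(t)=\displaystyle\int_{-r}^0 d\nu(\theta)\,U(t+\theta), & t>0,\\
U(t)=\varphi(t), & t\in[-r,0],\\
Y(t)=\sC X(t), & t>0.
\end{cases}
\end{align}
Here $H,\sU,\sY$ are Hilbert spaces, $A_m:\sZ\subset H\to H$ is a closed operator, $G:\sZ\to\sU$ and $\sC:\sZ\to\sY$ are linear, $M\in\calL(H)$, and $\nu:[-r,0]\to\calL(\sU)$ has finite total variation ${\rm Var}(\nu)$. The process $W$ is a real Brownian motion on a filtered probability space $(\Om,\sF,\F,\PP)$, with $\F=(\sF_t)_{t\ge0}$.

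Our aim is a simpler proof of their main result, which is Theorem \ref{main} below. Our statement differs from theirs in two respects. First, we drop the continuity of $\nu$ at zero, so that the condition $GX(t)=U(t)$ is included. Second, the output estimate contains the norm of the pair $(\xi,\varphi)$. This is the estimate reached in the proof in \cite{HL}. The statement there displays only $\xi$, and Section \ref{sec:4} shows that $\varphi$ cannot be left out.

Without noise, input delays are usually treated by coupling the system with a shift semigroup, see \cite{Sal}, \cite{HIR}, \cite{HMR}, \cite{MP}. The proof in \cite{HL} follows this route. It uses the regularity of the shift system, constructs the coupled semigroup, compares three Yosida extensions, proves that the coupled system is regular, and finally applies \cite[Theorems 2.7 and 2.15]{LH}. We use only the elementary fact that the delay is a bounded convolution on $L^2$, an estimate familiar from \cite{BP}. The coupled trajectory can then be written down at once, and its Laplace transform identifies both the generator and the control operator. The output is estimated in $H$ itself, so we never need the regularity of the shift system or of the coupled system.

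With noise, the essential point is that a stochastic convolution $V(t)$ belongs to the domain of the Yosida extension. This means that $C\la R(\la,A)V(t)$ converges as $\la\to+\infty$, where $A$ and $C$ are the restrictions of $A_m$ and $\sC$ to $\ker G$. Convergence in mean square follows from It\^o's isometry, and we take this step from \cite[Proposition 2.13]{LH}. In the arXiv versions of that proposition and of \cite[Theorem 2.4]{FH}, the proof ends with an almost everywhere convergent subsequence, whereas the definition requires the full limit. We obtain the full limit from the identity
\[
C\la R(\la,A)V(t)=\E\Big[\int_0^\infty\la e^{-\la s}y(t+s)\,ds\,\Big|\,\sF_t\Big],
\]
where $y$ is the mean square limit and the semigroup is normalized to be exponentially stable. The use of Lebesgue points of the output goes back to Weiss \cite{W89}. Conditioning an average over the near future on the present is a classical device in the theory of processes, see \cite{AF}, \cite{Kurtz}. No result of \cite{HL}, \cite{LH} or \cite{FH} is assumed.

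We now fix notation. For a Hilbert space $E$ and $0<\al\le\infty$, we write $L^2_\F(0,\al;E)$ for the progressively measurable elements of $L^2((0,\al)\times\Om,E)$. They are extended by zero beyond $\al$ when needed. The space $\calC_\F(0,\al;L^2(\Om,E))$ consists of the adapted, mean square continuous processes, which we always take in a progressively measurable version. For processes, ``a.e.'' refers to $dt\otimes\PP$. The history of a function $h$ is $h_t=h(t+\cdot)_{|[-r,0]}$, and $\widehat h(\la)=\int_0^\infty e^{-\la t}h(t)\,dt$.

If $A$ generates a $C_0$-semigroup $T$ on $H$, we put $R(\la,A)=(\la-A)^{-1}$. The extrapolation space, semigroup and generator are denoted by $H_{-1}$, $T_{-1}$ and $A_{-1}$, see \cite[Section II.5]{EN}. Recall that $x\in H$ belongs to $D(A)$ exactly when $A_{-1}x\in H$.

Section \ref{sec:2} lists the deterministic facts that we use. Section \ref{sec:3} contains the theorem and its proof, and Section \ref{sec:4} treats a transport equation.

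\section{Background on deterministic linear systems}\label{sec:2}

As in \cite{HL}, we assume throughout that $G$ is onto, that $A:=(A_m)_{|\ker G}$ generates a $C_0$-semigroup $T$ on $H$, and that the Dirichlet operators
\[
\D_\la:=\big(G_{|\ker(\la-A_m)}\big)^{-1},\qquad\la\in\rho(A),
\]
belong to $\calL(\sU,H)$. The last property is automatic if $G$ is bounded for the graph norm of $A_m$, see \cite{Gr}. We set
\[
B:=(\la-A_{-1})\D_\la\in\calL(\sU,H_{-1}),\qquad C:=\sC_{|D(A)}.
\]
The operator $B$ does not depend on $\la$.

\subsection{Admissible operators}
We call $C$ \emph{admissible} if $C\in\calL(D(A),\sY)$ and, for each $\al>0$, there is $\gamma$ such that
\begin{align}\label{adm}
\int_0^\al\|CT(t)x\|^2dt\le\gamma^2\|x\|^2,\qquad x\in D(A).
\end{align}
If $T$ is exponentially stable, summing over intervals of length one gives \eqref{adm} for $\al=\infty$. For large $\la$ the operators $J_\la:=\la R(\la,A)$ are uniformly bounded, and they tend strongly to $I$ as $\la\to+\infty$. The \emph{Yosida extension} of $C$ is
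\[
C_\Lambda x:=\lim_{\la\to+\infty}CJ_\la x,
\]
defined on the subspace $D(C_\Lambda)$ of $H$ where the limit exists. Since $\la\mapsto CJ_\la\in\calL(H,\sY)$ is continuous, the limit can be tested along the rationals. In particular, $D(C_\Lambda)$ and $C_\Lambda$ are Borel measurable.

We call $B$ \emph{admissible} if
\[
\Phi_tw:=\Phi^{A,B}_tw:=\int_0^tT_{-1}(t-s)Bw(s)\,ds
\]
belongs to $H$ for all $w\in L^2(\R_+,\sU)$ and some, hence every, $t>0$. In this case $t\mapsto\Phi_tw$ is continuous in $H$, and there are constants $c,\beta$ such that
\begin{align}\label{Phi}
\|\Phi_tw\|\le ce^{\beta t}\|w\|_{L^2(0,t)},\qquad \Phi_{t+s}w=T(s)\Phi_tw+\Phi_s[w(t+\cdot)],
\end{align}
see \cite[Sections 4.2 and 4.4]{TW}.

\subsection{Regular systems}
Let $B$ and $C$ be admissible. For smooth $w$ with $w(0)=w'(0)=0$ one has $\Phi_tw\in\sZ$, and one sets $({\bf F}w)(t)=\sC\Phi_tw$. The triple $(A,B,C)$ is \emph{regular} if ${\bf F}$ extends to a bounded map $L^2([0,\al],\sU)\to L^2([0,\al],\sY)$ for each $\al>0$, and $\frac1t\int_0^t({\bf F}w)(s)\,ds\to0$ as $t\to0^+$ for every constant $w$. The following classical result concerns systems with neither noise nor delay, see \cite{W94} and \cite[Section 5.6]{Staf}.

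\begin{theorem}[Weiss]\label{weiss}
Let $(A,B,C)$ be regular, $x\in H$ and $w\in L^2(\R_+,\sU)$. Then $T(t)x+\Phi_tw\in D(C_\Lambda)$ for a.e. $t>0$, and
\[
\|C_\Lambda(T(\cdot)x+\Phi_\cdot w)\|_{L^2(0,\al)}\le\kappa(\al)\big(\|x\|+\|w\|_{L^2(0,\al)}\big),\qquad\al>0,
\]
with $\kappa(\al)$ independent of $x$ and $w$.
\end{theorem}

\subsection{Abel means}
For a square integrable function $f$ on a half-line $[t_0,\infty)$, with values in a Hilbert space, put
\[
m_\la f(t):=\int_0^\infty\la e^{-\la s}f(t+s)\,ds,\qquad f^*(t):=\sup_{\tau>0}\frac1\tau\int_t^{t+\tau}\|f(s)\|\,ds.
\]
By Fubini's theorem, $m_\la f(t)$ is the average of $\frac1\tau\int_t^{t+\tau}f$ against the probability measure $\la^2\tau e^{-\la\tau}d\tau$, which concentrates at $0$ as $\la\to+\infty$. Lebesgue's differentiation theorem and the Hardy--Littlewood inequality \cite[Section 2.3]{HNVW} therefore give
\begin{align}\label{abel}
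\lim_{\la\to+\infty}m_\la f=f\ \text{ a.e.},\qquad\|m_\la f(t)\|\le f^*(t),\qquad\|f^*\|_{L^2}\le c\|f\|_{L^2},
\end{align}
with an absolute constant $c$.

\section{Well-posedness of the stochastic system with delayed input}\label{sec:3}

For continuous $g:[-r,0]\to\sU$, let $Lg:=\int_{-r}^0d\nu(\theta)g(\theta)$. Following \cite{HL}, we consider the Hilbert space $\sH:=H\times L^2([-r,0],\sU)$ and the domain
\[
D(\sA_m):=\big\{\col xg\in\sZ\times W^{1,2}([-r,0],\sU):Gx=Lg\big\}.
\]
On this domain we define
\[
\sA_m\col xg:=\col{A_mx}{g'},\qquad\sG\col xg:=g(0),\qquad\sN\col xg:=\sC x,
\]
and on $\sH$ we put $\sM\col xg:=\col{Mx}0$. In terms of $Z(t)=\col{X(t)}{U_t}$, the system \eqref{sys} reads
\begin{align}\label{bdry}
\begin{cases}
dZ(t)=\sA_mZ(t)\,dt+\sM Z(t)\,dW(t),\quad Z(0)=\col\xi\varphi,\\
\sG Z(t)=U(t),\qquad Y(t)=\sN Z(t).
\end{cases}
\end{align}
Let $\sA$ and $\sP$ be the restrictions of $\sA_m$ and $\sN$ to $D(\sA):=\ker\sG$.

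We first define the delay term for square integrable inputs.

\begin{lemma}\label{delay}
For $h\in L^2([-r,\infty),\sU)$, the Riemann--Stieltjes integral
\[
Kh:=\int_{-r}^0d\nu(\theta)\,h(\cdot+\theta)
\]
exists in $L^2(\R_+,\sU)$. For $t\ge0$ and $\la>0$ it satisfies
\begin{gather*}
\|Kh\|_{L^2(0,t)}\le{\rm Var}(\nu)\|h\|_{L^2(-r,t)},\qquad(Kh)(t+\cdot)=K[h(t+\cdot)],\\
\widehat{Kh}(\la)=Lf,\quad\text{where}\quad f(\theta):=\int_0^\infty e^{-\la s}h(s+\theta)\,ds.
\end{gather*}
\end{lemma}

\begin{proof}
The map $\theta\mapsto h(\cdot+\theta)$ is continuous with values in $L^2(\R_+,\sU)$, on which $\nu(\theta)$ acts pointwise. Hence the integral exists. The three relations hold for the Riemann--Stieltjes sums and pass to the limit.
\end{proof}

The next result contains the deterministic part of the argument.

\begin{proposition}\label{lift}
Let $B$ be admissible. Then $\sA$ generates a $C_0$-semigroup $\sT$ on $\sH$, and there is an admissible control operator $\sB\in\calL(\sU,\sH_{-1})$ for $\sA$ such that, for $p,q\in\sH$ and $v\in\sU$,
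\begin{align}\label{equiv}
\sA_{-1}p+\sB v=q\quad\Longleftrightarrow\quad p\in D(\sA_m),\ \ \sA_mp=q,\ \ \sG p=v.
\end{align}
Moreover, let $\col xg\in\sH$ and $u\in L^2(\R_+,\sU)$, and let $h$ equal $g$ on $[-r,0]$ and $u$ on $(0,\infty)$. Then
\begin{align}\label{traj}
\sT(t)\col xg+\Phi_t^{\sA,\sB}u=\begin{pmatrix}T(t)x+\Phi_tKh\\ h_t\end{pmatrix},\qquad t\ge0.
\end{align}
\end{proposition}

\begin{proof}
Let $z(t)$ be the right-hand side of \eqref{traj}. By \eqref{Phi} and Lemma \ref{delay}, $z$ is continuous and $\|z(t)\|\le ce^{\beta t}(\|x\|+\|h\|_{L^2})$ for some $c,\beta$. For large $\la$, the lemma gives
\begin{align}\label{zhat}
\widehat z(\la)=\begin{pmatrix}R(\la,A)x+\D_\la Lf\\ f\end{pmatrix},\qquad f(\theta)=e^{\la\theta}\int_\theta^\infty e^{-\la s}h(s)\,ds.
\end{align}
Here $\la f-f'=g$ and $f(0)=\widehat u(\la)$. The first component is sent to $Lf$ by $G$, and to $x$ by $\la-A_m$. Thus
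\begin{align}\label{key1}
\widehat z(\la)\in D(\sA_m),\qquad(\la-\sA_m)\widehat z(\la)=\col xg,\qquad\sG\widehat z(\la)=\widehat u(\la).
\end{align}

\emph{The generator.} Take $u=0$ and define $\sT(t)\col xg:=z(t)$. In this case $h(t+\cdot)$ is $h_t$ extended by zero, so the shift identities in \eqref{Phi} and Lemma \ref{delay} give $z(t+s)=\sT(s)z(t)$. Hence $\sT$ is a $C_0$-semigroup. The resolvent of its generator maps $\col xg$ to $\widehat z(\la)$, so by \eqref{key1} the generator is a restriction of $\sA$. The two coincide because $\la-\sA$ is injective. Indeed, if $\col ak\in\ker(\la-\sA)$, then $k'=\la k$ and $k(0)=0$, so $k=0$. Then $Ga=0$, and $a\in\ker(\la-A)=\{0\}$.

\emph{The control operator.} Fix a large $\mu$, put $(e_\mu v)(\theta):=e^{\mu\theta}v$, and set
\[
\sD v:=\col{\D_\mu Le_\mu v}{e_\mu v},\qquad\sB:=(\mu-\sA_{-1})\sD\in\calL(\sU,\sH_{-1}).
\]
We have $\sD v\in D(\sA_m)$, $\sA_m\sD v=\mu\sD v$ and $\sG\sD v=v$. Consequently each side of \eqref{equiv} says that $p-\sD v\in D(\sA)$ and $\sA(p-\sD v)=q-\mu\sD v$. This proves \eqref{equiv}.

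For general $u$, \eqref{equiv} turns \eqref{key1} into
\[
(\la-\sA_{-1})\widehat z(\la)=\col xg+\sB\widehat u(\la).
\]
So the two sides of \eqref{traj}, which are continuous and exponentially bounded in $\sH_{-1}$, have the same Laplace transform and are equal. In particular $\Phi_t^{\sA,\sB}u\in\sH$, that is, $\sB$ is admissible.
\end{proof}

We turn to the stochastic part.

\begin{proposition}\label{conv}
Let $C$ be admissible, $0<\al<\infty$ and $\zeta\in L^2_\F(0,\al;H)$. Then $V(t):=\int_0^tT(t-s)\zeta(s)\,dW(s)$ belongs to $D(C_\Lambda)$ a.e., and
\[
\|C_\Lambda V\|_{L^2_\F(0,\al;\sY)}\le c(\al)\|\zeta\|_{L^2_\F(0,\al;H)},
\]
with $c(\al)$ independent of $\zeta$.
\end{proposition}

\begin{proof}
Replacing $A$, $\zeta(t)$, $V(t)$ by $A-\beta$, $e^{-\beta t}\zeta(t)$, $e^{-\beta t}V(t)$ does not change $C_\Lambda$. We may thus assume that $T$ is exponentially stable and that \eqref{adm} holds on $(0,\infty)$. As in \cite{LH}, It\^o's isometry and Fubini's theorem give
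\begin{align*}
\E\int_0^\infty\|CJ_\la V(t)\|^2dt&=\E\int_0^\infty\!\!\int_s^\infty\|CT(t-s)J_\la\zeta(s)\|^2dt\,ds\\
&\le\gamma^2\,\E\int_0^\infty\|J_\la\zeta(s)\|^2ds,
\end{align*}
and the same holds with $J_\la-J_\mu$ in place of $J_\la$. Since $J_\la\zeta\to\zeta$ in $L^2_\F$, the processes $CJ_\la V$ converge in $L^2_\F(0,\infty;\sY)$ to some $y$ with $\|y\|_{L^2_\F}\le\gamma\|\zeta\|_{L^2_\F}$. It remains to show that they converge a.e.

Fix $t\ge0$. By the martingale property of the It\^o integral,
\[
\E[V(t+s)\,|\,\sF_t]=T(s)V(t),\qquad s\ge0.
\]
Apply the bounded operator $CJ_\mu$ and integrate against $\la e^{-\la s}ds$. This gives $\E[m_\la(CJ_\mu V)(t)\,|\,\sF_t]=CJ_\la J_\mu V(t)$. By the Cauchy--Schwarz inequality, $f\mapsto m_\la f(t)$ is bounded from $L^2_\F(0,\infty;\sY)$ to $L^2(\Om,\sY)$. Letting $\mu\to+\infty$, we obtain
\begin{align}\label{key2}
CJ_\la V(t)=\E[m_\la y(t)\,|\,\sF_t]\qquad\PP\text{-a.s.}
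\end{align}
Now put
\[
\varepsilon_n(t):=\sup_{\la\ge n}\|CJ_\la V(t)-y(t)\|,\qquad\eta_n(t):=\sup_{\la\ge n}\|m_\la y(t)-y(t)\|.
\]
By continuity in $\la$, both suprema can be taken over the rationals. Since $y(t)$ is $\sF_t$-measurable, \eqref{key2} yields $\varepsilon_n(t)\le\E[\eta_n(t)\,|\,\sF_t]$ almost surely, for a.e. $t$. By \eqref{abel}, applied to the paths of $y$, we have $\eta_n\to0$ a.e. and $\eta_n\le y^*+\|y\|\in L^2(\R_+\times\Om)$. Jensen's inequality and dominated convergence give
\[
\E\int_0^\infty\varepsilon_n(t)^2dt\le\E\int_0^\infty\eta_n(t)^2dt\longrightarrow0.
\]
The sequence $\varepsilon_n$ decreases, so it tends to zero a.e. Hence $V\in D(C_\Lambda)$ and $C_\Lambda V=y$ a.e.
\end{proof}

We can now prove the theorem of Hadd and Lahbiri.

\begin{theorem}\label{main}
Under the standing assumptions of Section \ref{sec:2}, let $B$ be admissible for $A$. Let $\col\xi\varphi\in L^2_{\sF_0}(\Om,\sH)$ and $U\in L^2_\F(0,\infty;\sU)$.
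\begin{itemize}
\item[{\rm(i)}] There is an admissible control operator $\sB\in\calL(\sU,\sH_{-1})$ for $\sA$ such that \eqref{bdry} can be rewritten, by means of \eqref{equiv}, as
\begin{align}\label{dist}
\begin{cases}
dZ(t)=\big(\sA Z(t)+\sB U(t)\big)dt+\sM Z(t)\,dW(t),\quad Z(0)=\col\xi\varphi,\\
Y(t)=\sP Z(t).
\end{cases}
\end{align}
\item[{\rm(ii)}] This system has a unique mild solution $Z^{\xi,\varphi,U}\in\calC_\F(0,\infty;L^2(\Om,\sH))$, and
\begin{align}\label{dec}
Z^{\xi,\varphi,U}(t)=\sT(t)\col\xi\varphi+\int_0^t\sT(t-s)\sM Z^{\xi,\varphi,0}(s)\,dW(s)+\Phi_t^WU,
\end{align}
where the operators $\Phi^W_t\in\calL\big(L^2_\F(0,\infty;\sU),L^2_{\sF_t}(\Om,\sH)\big)$ satisfy
\begin{align}\label{PhiW}
\Phi_t^WU=\Phi_t^{\sA,\sB}U+\int_0^t\sT(t-s)\sM\Phi_s^WU\,dW(s).
\end{align}
\item[{\rm(iii)}] If $(A,B,C)$ is regular, the first component $X$ of $Z^{\xi,\varphi,U}$ satisfies $X(t)\in D(C_\Lambda)$ for a.e. $t>0$, $\PP$-a.s. For each $\al>0$ there is $c(\al)$, independent of the data, such that
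\begin{align}\label{est}
\|C_\Lambda X\|_{L^2_\F(0,\al;\sY)}\le c(\al)\Big(\big\|\col\xi\varphi\big\|_{L^2_{\sF_0}(\Om,\sH)}+\|U\|_{L^2_\F(0,\al;\sU)}\Big).
\end{align}
\end{itemize}
\end{theorem}

\begin{proof}
Assertion (i) is contained in Proposition \ref{lift}. Fix $\al>0$ and let $N$ be the sum of norms on the right of \eqref{est}.

(ii) A mild solution is, by definition, a solution of $Z=z+\Gamma Z$, where
\[
z(t):=\sT(t)\col\xi\varphi+\Phi_t^{\sA,\sB}U,\qquad(\Gamma Z)(t):=\int_0^t\sT(t-s)\sM Z(s)\,dW(s).
\]
Since $\sB$ is admissible, $z$ has continuous paths, and $z(t)$ is a bounded linear function of $(\xi,\varphi,U_{|[0,t]})$, uniformly for $t\le\al$. Hence $z\in\calC_\F(0,\al;L^2(\Om,\sH))$. Give this space the norm $\sup_{t\le\al}e^{-bt}\|Z(t)\|_{L^2(\Om,\sH)}$ with $b>0$. By It\^o's isometry and dominated convergence, $\Gamma$ maps it into itself, and
\[
\|\Gamma\|\le(2b)^{-1/2}\sup_{t\le\al}\|\sT(t)\sM\|<1
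\]
for large $b$. So $Z=(I-\Gamma)^{-1}z$ is the only solution on $[0,\al]$. It is linear in the data, and
\begin{align}\label{state}
\sup_{t\le\al}\|Z(t)\|_{L^2(\Om,\sH)}\le c(\al)N.
\end{align}
By uniqueness, these solutions define one on $[0,\infty)$. Set $\Phi^W_tU:=Z^{0,0,U}(t)$. This operator is bounded by \eqref{state}, and \eqref{PhiW} is its defining equation. Formula \eqref{dec} is the identity $Z^{\xi,\varphi,U}=Z^{\xi,\varphi,0}+Z^{0,0,U}$.

(iii) Extend $U$ by $\varphi$ on $[-r,0]$. By \eqref{traj}, $\sT(t)\sM\col xg=\col{T(t)Mx}0$. Using \eqref{traj} also for $z$, we see that the second component of $Z(t)$ is $U_t$ and the first is
\[
X(t)=\big(T(t)\xi+\Phi_tKU\big)+\int_0^tT(t-s)MX(s)\,dW(s).
\]
Apply Theorem \ref{weiss} to the paths of the first term, and Proposition \ref{conv} to the second term. Both terms lie in $D(C_\Lambda)$ a.e., and
\[
\E\int_0^\al\|C_\Lambda X(t)\|^2dt\le c(\al)\,\E\Big(\|\xi\|^2+\|KU\|^2_{L^2(0,\al)}+\|MX\|^2_{L^2(0,\al)}\Big).
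\]
By Lemma \ref{delay} and \eqref{state}, the right-hand side is at most a constant times $N^2$.
\end{proof}

\begin{remark}
As usual, the output equation in \eqref{dist} is formal, and (iii) gives it the meaning $Y=C_\Lambda X$. For a regular triple, the Yosida extension $\sP_\Lambda$ of $\sP$ for $\sA$ gives the same process. This is not needed above, but it is easily checked. By \eqref{zhat} with $u=0$,
\begin{gather*}
\sP\la R(\la,\sA)Z(t)=CJ_\la X(t)+\sC\D_\la Lf_\la,\\
f_\la(\theta):=m_\la U(t+\theta)-e^{\la\theta}m_\la U(t).
\end{gather*}
Fix a path, and let $|\nu|$ be the variation measure of $\nu$. By \eqref{abel} and Fubini's theorem, for a.e. $t$ the functions $f_\la$ converge $|\nu|$-a.e. and are dominated by $U^*(t+\cdot)+U^*(t)\in L^1(|\nu|)$. Since $\|Lf\|\le\int\|f\|\,d|\nu|$, the vectors $Lf_\la$ converge. The transfer function $\sC\D_\la$ of a regular triple is uniformly bounded for large $\la$ and tends strongly to zero \cite{W94}. Therefore $Z(t)\in D(\sP_\Lambda)$ and $\sP_\Lambda Z(t)=C_\Lambda X(t)$ a.e.
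\end{remark}

\section{Application: a stochastic transport system}\label{sec:4}

Let $q\in L^\infty(-1,0)$ and consider, with initial data $\xi$ and $\varphi$, the system
\[
\begin{cases}
dX(t,\sigma)=\partial_\sigma X(t,\sigma)\,dt+q(\sigma)X(t,\sigma)\,dW(t),&\sigma\in(-1,0),\ t>0,\\
X(t,0)=U(t-r),\qquad Y(t)=X(t,-1),&t>0.
\end{cases}
\]
It has the form \eqref{sys} with $H=L^2(-1,0)$, $\sZ=W^{1,2}(-1,0)$, $\sU=\sY=\C$ and
\[
A_mf=f',\quad Gf=f(0),\quad\sC f=f(-1),\quad Mf=qf,\quad Lg=g(-r).
\]
The function $T(t)x+\Phi_tw$ takes the value $x(t+\sigma)$ if $t+\sigma<0$, and $w(t+\sigma)$ if $t+\sigma>0$. So $B$ and $C$ are admissible and ${\bf F}$ is the delay by one time unit. The triple $(A,B,C)$ is therefore regular, and Theorem \ref{main} applies.

This system also shows that $\varphi$ must appear in \eqref{est}. Take $q=0$, $\xi=0$, $\varphi=1$, and $U=0$ on $(0,\infty)$. Then $X(t,\sigma)=1$ if $0<t+\sigma<r$, and $X(t,\sigma)=0$ otherwise. Since $CJ_\la f=\int_0^1\la e^{-\la s}f(s-1)\,ds$, we get $C_\Lambda X(t)=1$ for $1<t<1+r$. The output is thus nonzero although $\xi$ and the control both vanish.

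\end{document}
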